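# Asynchronous Parallel Multisplitting Relaxation Methods with Nearly Optimal Overlap for Sparse P-Matrix Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai and Huang proved that their asynchronous multisplitting relaxation method for the linear complementarity problem converges for compatible splittings of an $H_+$-matrix. We prove a theorem that contains theirs and covers every P-matrix, for the same method and the same unbounded delays. Let $\kappa$ bound a weighted maximum-norm condition number of the principal submatrices. It suffices that each processor solve exactly a tapered subproblem on its own unknowns and on $\lfloor\kappa\rfloor$ surrounding layers of the matrix graph. This overlap does not depend on the order of the matrix, the number of processors or the weights. With fewer than $\kappa-2$ layers, there are problems for which no stationary local P-matrix splittings are asymptotically stable under all delays. Without tapering, the worst-case threshold is asymptotic to $\kappa\ln\kappa$, and we locate it to within three layers for $\kappa\ge4$.

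*Key words:* Linear complementarity problem, P-matrix, Matrix multisplitting, Overlap, Asynchronous iteration, Convergence theory.

## 1. Introduction

Given $M=(m_{kj})\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $z$ with
$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0 .$$
It is uniquely solvable for every $q$ exactly when $M$ is a P-matrix, that is, when all principal minors of $M$ are positive (see Cottle, Pang and Stone [7]).

Bai and Huang [2] introduced a multisplitting relaxation method in which the processors never wait for one another. Their main result [2, Theorem 1] assumes that $M$ is an $H_+$-matrix and that the splittings are $H_+$-compatible and retain $D=\operatorname{diag}(M)$. It gives convergence for relaxation factors
$$0<\beta<\frac{2}{1+\rho(D^{-1}|M-D|)} .$$
Related asynchronous methods are treated by Bai and Evans [1], Li and Zeng [12] and, for linear systems, Frommer, Schwandt and Szyld [9]; a recent survey of splitting methods is [11]. For a general P-matrix, convergence theorems for such methods usually add a contraction hypothesis. Sengar, Kumar and Deepmala [14], for example, assume that the projected sweep contracts, and they show that the standard comparison test for this succeeds only for $H_+$-matrices.

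The closest work without diagonal dominance concerns optimization. Shin, Zavala and Anitescu [17] showed that synchronous and asynchronous Schwarz iterations for symmetric positive definite linear systems converge when the overlap is large enough. Extensions to constrained quadratic programs, and the underlying decay of sensitivity, are given in [15] and [16]. These results use the symmetric structure of optimality systems.

In this paper we show that overlap can replace diagonal dominance for all P-matrices, including nonsymmetric and indefinite ones, and we determine how much overlap is needed. Let $\kappa$ bound the condition number defined in (5) below.

- Theorem 1 contains [2, Theorem 1] and allows each processor to rely on either dominance or overlap. Its rate does not deteriorate when some weights are small.
- Theorem 2 shows that, for every P-matrix, an overlap of $\lfloor\kappa\rfloor$ layers suffices with the tapered splittings of Section 2.
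- Theorem 3 shows that, in the worst case, no stationary local P-matrix splittings are asymptotically stable with fewer than $\kappa-2$ layers.
- Theorem 4 shows that ordinary overlapping blocks need about $\kappa\ln\kappa$ layers in the worst case.

The overlap results require exact local solves, and they are informative when $\kappa$ is small compared with the diameter of the matrix graph. The two lower bounds assign one unknown to each processor.

Finally, we indicate the sources of the tools. Deducing asynchronous convergence from a weighted maximum-norm estimate is classical (see [4], [10]), and Lemma 2 is a form of the perturbation bound of Chen and Xiang [5]. Lemma 3 combines the exponential weights of Combes and Thomas [6] with a commutator estimate for a cutoff function, a device used for instance in [18]; see [8] for decay estimates in the linear case. For linear equations, tapering reduces to weighting the local residual, as in variants of the restricted additive Schwarz method of Cai and Sarkis [3]. To our knowledge, the tapered splitting for complementarity problems and the overlap bounds are new.

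## 2. Establishment of the New Splittings

There are $\alpha$ processors. The weighting matrices $E_i=\operatorname{diag}(e^{(i)}_k)\ge0$ are nonzero and satisfy $\sum_{i=1}^\alpha E_i=I$. We call $K_i=\{k: e^{(i)}_k>0\}$ the *core* of processor $i$.

At step $p\in N_0=\{0,1,2,\dots\}$, a nonempty set $J(p)$ of processors delivers results, and processor $i$ has used the iterate with index $s_i(p)\in N_0$. As in [2], we assume only that each $i$ lies in infinitely many $J(p)$, that $s_i(p)\le p$, and that $s_i(p)\to\infty$.

**Method 2.1** (Bai and Huang [2]). *Let $M=B_{i,p}+C_{i,p}$ be splittings, let $\beta\ne0$, and choose $z^0\in\mathbb R^n$. For $i\in J(p)$, let $\widehat z^{\,i,p}$ solve LCP$(B_{i,p},\,C_{i,p}z^{s_i(p)}+q)$, and put*
$$z^{p+1}=\sum_{i\in J(p)}E_i\bigl(\beta\widehat z^{\,i,p}+(1-\beta)z^{s_i(p)}\bigr)+\sum_{i\notin J(p)}E_iz^p. \tag{1}$$

To define our splittings, call distinct indices $k,j$ adjacent if $m_{kj}\ne0$ or $m_{jk}\ne0$, and let $\operatorname{dist}$ be the distance in this graph. For a core $K$ and integers $\delta\ge0$ and $1\le h\le\delta+1$, put
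$$\Omega=\{k:\operatorname{dist}(k,K)\le\delta\},\qquad t_k=\max\{0,\ \delta+1-\operatorname{dist}(k,K)\},\qquad \chi_k=\min\{t_k,h\}. \tag{2}$$
Thus $\chi$ vanishes outside the subdomain $\Omega$, is positive on $\Omega$, and equals $h$ on $K$.

The *$(\delta,h)$-tapered splitting* for $K$ is $M=B+C$, where
$$b_{kj}=m_{kj}\,\chi_j/\chi_k\qquad(k\in\Omega,\ 1\le j\le n), \tag{3}$$
and the other rows of $B$ are those of the identity matrix. We call $\delta$ the *overlap*. The matrix $B$ is block diagonal, and $B_{\Omega\Omega}$ is diagonally similar to $M_{\Omega\Omega}$. Hence $B$ is a P-matrix whenever $M_{\Omega\Omega}$ is.

Only the block $\Omega$ has to be computed. Given the iterate $z$, the substitution $v_k=\chi_k\widehat z_k$ turns the local problem into LCP$(M_{\Omega\Omega},\widetilde q)$, where
$$\widetilde q_k=\chi_kq_k+\sum_j m_{kj}(\chi_k-\chi_j)z_j,\qquad k\in\Omega. \tag{4}$$
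The processor returns $\widehat z_k=v_k/h$ for $k\in K$. For $h=1$ this is the ordinary overlapping block method. A larger $h$ changes the right-hand side but not the local matrix.

## 3. Preliminaries

For a vector $u>0$, put
$$\|x\|_u=\max_k|x_k|/u_k,\qquad r=|M-D|\,u .$$
If $M_{\Omega\Omega}$ is a P-matrix, define
$$\kappa_u(\Omega)=\min\bigl\{\kappa\ge0:\ |M_{SS}^{-1}|\,r_S\le\kappa u_S\ \text{ for all nonempty }S\subseteq\Omega\bigr\}. \tag{5}$$
This number does not decrease when $\Omega$ is enlarged. For $\Omega=\{1,\dots,n\}$ we write $\kappa_u(M)$. If $\mathbf 1$ denotes the vector of ones, then
$$\kappa_{\mathbf 1}(M)\le\|M-D\|_\infty\max_S\|M_{SS}^{-1}\|_\infty. \tag{6}$$

**Lemma 1** ([7, Section 3.3]). *For a real square matrix $A$, the following are equivalent:*

*(a) $A$ is a P-matrix;*

*(b) if $x_k[Ax]_k\le0$ for all $k$, then $x=0$;*

*(c) LCP$(A,q)$ has exactly one solution for every $q$.*

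*All $H_+$-matrices and all positive definite matrices, symmetric or not, are P-matrices.*

**Lemma 2.** *Let $M_{\Omega\Omega}$ be a P-matrix, let $v$ vanish outside $\Omega$, and let $\varphi\ge0$. If*
$$v_k[Mv+f]_k\le0\quad\text{and}\quad|f_k|\le\varphi r_k\qquad(k\in\Omega),$$
*then $\|v\|_u\le\kappa_u(\Omega)\varphi$.*

*Proof.* Let $S$ be the support of $v$, which we may assume nonempty. For $k\in S$ put $d_k=-[Mv+f]_k/v_k\ge0$. Then $A=M_{SS}+\operatorname{diag}(d_k)$ satisfies $Av_S=-f_S$. For $T\subseteq S$, put
$$c_T=\det(M_{TT})\prod_{j\in S\setminus T}d_j\ge0,$$
where the empty determinant is $1$. Note that $c_S>0$. Multilinearity of the determinant in the columns and Cramer's rule give
$$\det A=\sum_{T\subseteq S}c_T>0,\qquad v_k\det A=-\sum_{T\ni k}c_T\,[M_{TT}^{-1}f_T]_k .$$
By (5), each $|[M_{TT}^{-1}f_T]_k|$ is at most $\kappa_u(\Omega)\varphi u_k$. The same bound therefore holds for $|v_k|$. $\square$

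For $\kappa>0$, define
$$\varrho=\frac{\kappa}{1+\kappa},\qquad \Theta(\kappa,\delta,h)=\frac{\kappa}{h}\,\varrho^{\,\delta+1-h}. \tag{7}$$
The next lemma is the main estimate.

**Lemma 3.** *Let $M=B+C$ be the $(\delta,h)$-tapered splitting for $K$. Suppose that $M_{\Omega\Omega}$ is a P-matrix and that $\kappa_u(\Omega)\le\kappa$, where $\kappa>0$. If $x,y\in\mathbb R^n$ satisfy*
$$y_k[By+Cx]_k\le0,\qquad k=1,\dots,n, \tag{8}$$
*then $|y_k|\le\Theta(\kappa,\delta,h)\,u_k\|x\|_u$ for all $k\in K$.*

*Proof.* Fix $\lambda$ with $1<\lambda<1+1/\kappa$, and put
$$\omega_k=\lambda^{\max\{t_k-h,\,0\}},\qquad v_k=\chi_k\omega_ky_k .$$
Then $v$ vanishes outside $\Omega$. For $k\in\Omega$, formula (3) gives $\chi_k\omega_k[By+Cx]_k=[Mv]_k+f_k$, where
$$f_k=\sum_{j\ne k}m_{kj}\Bigl[\Bigl(\frac{\omega_k}{\omega_j}-1\Bigr)v_j+\omega_k(\chi_k-\chi_j)x_j\Bigr]. \tag{9}$$
By (8), $v_k([Mv]_k+f_k)\le0$ on $\Omega$.

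Consider a term of (9) with $m_{kj}\ne0$, so that $|t_k-t_j|\le1$. At most one summand in its bracket is nonzero:

- If $\chi_k\ne\chi_j$, then $t_k,t_j\le h$. Hence $\omega_k=\omega_j=1$, and the bracket has modulus $|x_j|$.
- If $\chi_k=\chi_j$, the bracket has modulus at most $(\lambda-1)|v_j|$.

Consequently $|f_k|\le r_k\max\{\|x\|_u,(\lambda-1)\|v\|_u\}$, and Lemma 2 yields
$$\|v\|_u\le\kappa\max\{\|x\|_u,\ (\lambda-1)\|v\|_u\}.$$
Since $\kappa(\lambda-1)<1$, it follows that $\|v\|_u\le\kappa\|x\|_u$. For $k\in K$ we have $v_k=h\lambda^{\delta+1-h}y_k$. Letting $\lambda$ increase to $1+1/\kappa=\varrho^{-1}$ proves the claim. $\square$

The lower bounds will use a version of the necessity argument of Chazan and Miranker [4], in which each processor reads one complete earlier iterate; see also [19].

**Lemma 4.** *Suppose that $G\in\mathbb R^{N\times N}$ and that every row sum of $|G|$ is at least $1$. Then there are $x^0$ and indices $s_k(p)\le p$, with $p-s_k(p)$ bounded, such that the sequence*
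$$x^{p+1}_k=[Gx^{s_k(p)}]_k,\qquad k=1,\dots,N, \tag{10}$$
*does not tend to zero.*

*Proof.* If $I-G$ is singular, start from a nonzero fixed vector of $G$. Otherwise no row of $G(I-G)$ vanishes, so we can choose $x^0$ such that every component of $G(I-G)x^0$ has modulus at least $1$. Put $x^1=Gx^0$.

Let $X_1$ be the coordinate box with opposite vertices $Gx^0$ and $Gx^1$. All its sides have length at least $1$. Any vertex of $X_1$ can be produced in one step of (10) by choosing each $s_k(p)\in\{0,1\}$. Produce all the vertices in the next $2^N$ steps.

Suppose that the vertices of $X_l$ have just been produced, and let $X_{l+1}$ be the smallest coordinate box containing $GX_l$. Its vector of side lengths is $|G|$ times that of $X_l$, so all sides again have length at least $1$. Each function $[Gx]_k$ attains its extrema over $X_l$ at vertices. Hence the vertices of $X_{l+1}$ can be produced in the next $2^N$ steps. The resulting sequence does not converge, and its delays are at most $2^{N+1}$. $\square$

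## 4. Convergence Theories

We measure time in epochs. Put $m_0=0$. Given $m_t$, let $l_t\ge m_t$ be the least integer such that $s_i(p)\ge m_t$ for all $p\ge l_t$ and $i\in J(p)$. Let $m_{t+1}$ be the least integer such that
$$\bigcup_{l_t\le p<m_{t+1}}J(p)=\{1,\dots,\alpha\}.$$
These integers are finite by the assumptions of Section 2. We also put
$$\pi=\max_k\prod_{i=1}^\alpha\bigl(1-e_k^{(i)}\bigr).$$
Since $1-a\le\mathrm e^{-a}$, we have $\pi\le\mathrm e^{-1}$. If the cores are disjoint, then $\pi=0$.

**Theorem 1.** *Let $M\in\mathbb R^{n\times n}$, $u>0$ and $0<\theta<1$. Assume that each splitting $(B,C)=(B_{i,p},C_{i,p})$ satisfies one of the following conditions. The choice of condition and its parameters may depend on $i$ and $p$.*

*(A) $B$ is a P-matrix, and there is a set $\Omega\supseteq K_i$ such that, for every $k\in\Omega$,*
$$b_{kk}=m_{kk},\qquad |b_{kj}|+|c_{kj}|=|m_{kj}|\ \ (j\ne k),\qquad b_{kj}=0\ \ (j\notin\Omega),\qquad r_k\le\theta m_{kk}u_k .$$

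*(B) It is the $(\delta,h)$-tapered splitting for $K_i$, the block $M_{\Omega\Omega}$ is a P-matrix, and $\Theta(\kappa,\delta,h)\le\theta$ for some positive $\kappa\ge\kappa_u(\Omega)$.*

*Then $M$ is a P-matrix. If*
$$0<\beta<\frac2{1+\theta},$$
*then for all $q$ and $z^0$, Method 2.1 converges to the unique solution $z^*$ of LCP$(M,q)$. More precisely, with $\sigma=|1-\beta|+\beta\theta<1$,*
$$\|z^p-z^*\|_u\le\bigl(\sigma+(1-\sigma)\pi\bigr)^t\,\|z^0-z^*\|_u\qquad(p\ge m_t,\ t\in N_0). \tag{11}$$

*Proof.* We first show that, under either condition, (8) implies
$$|y_k|\le\theta u_k\|x\|_u,\qquad k\in K_i. \tag{12}$$
Under (B) this is Lemma 3. Under (A), let $Y=\max_{k\in\Omega}|y_k|/u_k$, and suppose that $Y>0$ is attained at $k$. We have $c_{kk}=0$ and $m_{kk}=b_{kk}>0$, so (8) gives
$$m_{kk}u_kY\le\sum_{j\ne k}\bigl(|b_{kj}||y_j|+|c_{kj}||x_j|\bigr)\le r_k\max\{Y,\|x\|_u\}.$$
Thus $Y\le\theta\max\{Y,\|x\|_u\}$, which proves (12).

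Now suppose that $x_k[Mx]_k\le0$ for all $k$. Then (8) holds with $y=x$ for every splitting. The cores cover all indices, so (12) gives $\|x\|_u\le\theta\|x\|_u$, and $x=0$. By Lemma 1, $M$ is a P-matrix. Each $B_{i,p}$ is a P-matrix as well, so $z^*$ and all the local solutions exist and are unique.

Write $x^p=z^p-z^*$. For $i\in J(p)$, put
$$\widehat w=B_{i,p}\widehat z^{\,i,p}+C_{i,p}z^{s_i(p)}+q,\qquad w^*=Mz^*+q .$$
Complementarity gives
$$(\widehat z^{\,i,p}_k-z_k^*)(\widehat w_k-w_k^*)=-\widehat z^{\,i,p}_kw_k^*-z_k^*\widehat w_k\le0 .$$
This is (8) with $y=\widehat z^{\,i,p}-z^*$ and $x=x^{s_i(p)}$. Put $\iota_{k,p}=\sum_{i\in J(p)}e_k^{(i)}$. From (1) and (12),
$$\frac{|x_k^{p+1}|}{u_k}\le\sigma\sum_{i\in J(p)}e_k^{(i)}\|x^{s_i(p)}\|_u+(1-\iota_{k,p})\frac{|x_k^p|}{u_k}. \tag{13}$$
Induction on $p$ gives $\|x^p\|_u\le\|x^0\|_u$, which is (11) for $t=0$.

Suppose that $\|x^p\|_u\le R$ for all $p\ge m_t$. Fix $k$ and put $a_p=|x_k^p|/u_k-\sigma R$. By (13),
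$$a_{p+1}\le(1-\iota_{k,p})a_p\quad(p\ge l_t),\qquad a_{l_t}\le(1-\sigma)R .$$
Moreover,
$$0\le1-\iota_{k,p}\le\prod_{i\in J(p)}\bigl(1-e_k^{(i)}\bigr),$$
and every processor occurs in some $J(p)$ with $l_t\le p<m_{t+1}$. Therefore $a_p\le\pi(1-\sigma)R$ for all $p\ge m_{t+1}$. This proves (11) by induction on $t$. $\square$

**Remark 1.** Theorem 1 contains [2, Theorem 1]. Under the hypotheses of that theorem, choose $\theta$ with $\rho(D^{-1}|M-D|)<\theta<1$ and $\beta<2/(1+\theta)$, and put
$$u=(\theta I-D^{-1}|M-D|)^{-1}\mathbf 1>0 .$$
Every $H_+$-compatible splitting with diagonal $D$ then satisfies (A) with $\Omega=\{1,\dots,n\}$.

The factor per epoch in [2] is $1-(1-\sigma)e_{\min}$, where $e_{\min}$ is the smallest positive weight. With the epochs defined above, (11) has $1-\pi\ge\max\{e_{\min},\,1-\mathrm e^{-1}\}$ in place of $e_{\min}$.

Condition (B) can be met for every P-matrix.

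**Theorem 2.** *Let $M$ be a P-matrix, let $u>0$, and let $\kappa>0$ satisfy $\kappa\ge\kappa_u(M)$. Take arbitrary weighting matrices, and let each processor use the $(\delta,h)$-tapered splitting for its core. Put $\theta=\Theta(\kappa,\delta,h)$.*

*(a) If $\delta\ge\lfloor\kappa\rfloor$ and $h=\lfloor\kappa\rfloor+1$, then $\theta<\min\{1,\ \mathrm e\,\varrho^{\,\delta+1}\}$.*

*(b) If $h=1$ and*
$$\delta>\delta_0(\kappa):=\frac{\ln\kappa}{\ln(1+1/\kappa)},$$
*then $\theta=\kappa\varrho^{\,\delta}<1$.*

*In both cases, Method 2.1 converges and satisfies (11) for all $q$, all $z^0$ and all $0<\beta<2/(1+\theta)$.*

*Proof.* In (a) we have $\kappa<h\le\delta+1$, so $\theta\le\kappa/h<1$. Also $\theta=\psi(h)\varrho^{\,\delta+1}$, where $\psi(s)=(\kappa/s)(1+1/\kappa)^s$. The function $\ln\psi$ is convex, and
$$\psi(\kappa)=\psi(\kappa+1)=(1+1/\kappa)^\kappa<\mathrm e .$$
Since $h\in[\kappa,\kappa+1]$, we get $\psi(h)<\mathrm e$. Part (b) follows directly from (7). Finally, every block $M_{\Omega\Omega}$ is a P-matrix with $\kappa_u(\Omega)\le\kappa$, so Theorem 1 applies. $\square$

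**Remark 2.** The global number $\kappa_u(M)$ need not be known. With $h=\delta+1$, Theorem 1 asks only that each local block be a P-matrix with $\kappa_u(\Omega)<\delta+1$. It then certifies that $M$ is a P-matrix. Conversely, every P-matrix passes this test once $\delta\ge\lfloor\kappa_u(M)\rfloor$.

For a given $u$, singleton cores, bounded degree and bounded $\delta$, the test takes $O(n)$ arithmetic operations. The implied constant is exponential in the size of the local blocks.

## 5. Optimality of the Overlap

In this section $u=\mathbf 1$, $\alpha=n$, $K_i=\{i\}$ and $J(p)=\{1,\dots,n\}$. We take $q=-M\mathbf 1$, so that $z^*=\mathbf 1$. The splittings $M=B_i+C_i$ are stationary, and each $B_i$ is a P-matrix.

For $z$ near $z^*$, the vector $z-B_i^{-1}(Mz+q)$ is positive, and so it is the local solution. Thus, as long as the iterates stay in a sufficiently small neighbourhood of $z^*$, their errors obey (10), where
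$$\text{row } i\text{ of }G\ =\ \text{row }i\text{ of }I-\beta B_i^{-1}M. \tag{14}$$

Let $\Omega_i=\{k:\operatorname{dist}(k,i)\le\delta\}$. We call the $i$-th splitting *$\delta$-local* if $[B_i]_{kj}=0$ whenever $k\in\Omega_i$ and $j\notin\Omega_i$. This says only that the unknowns in $\Omega_i$ form a closed subproblem. The other entries of $B_i$ need have no relation to those of $M$. Every tapered splitting with overlap $\delta$ is $\delta$-local.

For given delays, we call $z^*$ *asymptotically stable* if, for every $\eta>0$, all initial vectors close enough to $z^*$ produce iterates that stay within $\eta$ of $z^*$ and converge to it. Estimate (11) implies this property.

**Theorem 3.** *Let $\delta\ge0$ be an integer and let $\kappa>\delta+2$. There is a positive definite, nonsymmetric matrix $M$ with $\kappa_{\mathbf 1}(M)\le\kappa$ that has the following property in the setting above. For all stationary $\delta$-local splittings with P-matrices $B_i$, and for every $\beta\ne0$, there are bounded delays for which $z^*$ is not asymptotically stable.*

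*Proof.* Put $m=\delta+1$. Choose a power of two $d\ge4$ such that
$$\delta+2+\frac1{\sqrt d-1}\le\kappa .$$
Let $H$ be a Hadamard matrix of order $d$, so that its entries are $\pm1$ and $HH^T=dI$. Define a matrix $Q$, indexed by the words in $\{1,\dots,d\}^m$, by
$$Q_{(w_1,\dots,w_m),\,(w_2,\dots,w_m,a)}=H_{w_1a}/d,$$
with all other entries zero. Up to scaling, this is a real form of the Walsh-quantized baker's map (see [13]).

The row sums of $|Q|$ equal $1$, and $QQ^T=I/d$. There is exactly one directed path of length $m$ from any word to any word. Hence all entries of $Q^m$ are $\pm d^{-m}$.

Arrange $2m+1$ copies of the set of words as cyclic layers $l=-m,\dots,m$, and define
$$M=I-W,\qquad (Wx)^{(l)}=Qx^{(l+1)}.$$
Then $D=I$, $\|W\|_\infty=1$ and $\|W\|_2=d^{-1/2}$. In particular, $M$ is positive definite.

Let $S$ be any nonempty index set. A row of $(W_{SS})^t$ has $1$-norm at most $1$. It also has Euclidean norm at most $d^{-t/2}$ and is supported in one layer, so its $1$-norm is at most $d^{(m-t)/2}$. The Neumann series gives
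$$\|M_{SS}^{-1}\|_\infty\le\sum_{t\ge0}\min\{1,d^{(m-t)/2}\}=m+1+\frac1{\sqrt d-1}\le\kappa .$$
By (6), $\kappa_{\mathbf 1}(M)\le\kappa$.

Fix an index $i$. After rotating the layers, we may suppose that it is the word $w$ in layer $0$. Let $x^{(m)}$ be the vector of signs of row $w$ of $Q^m$, and put
$$x^{(l)}=Q^{m-l}x^{(m)},\qquad -m\le l<m .$$
Then $\|x\|_\infty=x_i=1$, and $Mx$ vanishes outside layer $m$. The set $\Omega_i$ lies in the layers $|l|\le m-1$, so $Mx$ vanishes on $\Omega_i$.

By locality, $B_i$ is block triangular and row $i$ of $B_i^{-1}$ is supported in $\Omega_i$. Hence (14) gives $[Gx]_i=x_i=1$, and row $i$ of $|G|$ has sum at least $1$. This holds for every $i$.

Take the delays and the vector $x^0$ from Lemma 4. If $z^*$ were asymptotically stable, then for small $\varepsilon>0$ the errors of the run starting at $z^*+\varepsilon x^0$ would obey (10) forever and tend to zero. This contradicts Lemma 4. $\square$

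Consider the least overlap for which stationary local P-matrix splittings can give asymptotic stability for all weights, all delays, all $q$ and all P-matrices with $\kappa_{\mathbf 1}(M)\le\kappa$. By Theorems 2(a) and 3, it lies between $\kappa-2$ and $\kappa$. In the construction, $\|M-I\|_2$ can be made arbitrarily small. Thus no bound on the spectral condition number alone guarantees that a fixed overlap suffices.

**Remark 3.** The factor $\theta$ in Theorem 2(a) is also optimal up to the constant $\mathrm e$. On the cyclic indices $-\delta-1,\dots,\delta+1$, let $[Mx]_j=\varrho^{-1}x_j-x_{j+1}$. Diagonal dominance and (6) give $\kappa_{\mathbf 1}(M)\le\kappa$. The vector $x_j=\varrho^{\,\delta+1-j}$ has norm $1$, and $Mx$ vanishes on $\Omega_0$. For any $\delta$-local splitting, $y=x-B_0^{-1}Mx$ satisfies (8) and $y_0=\varrho^{\,\delta+1}$. So (12) cannot hold with $\theta<\varrho^{\,\delta+1}$.

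We next show that, without tapering, both the larger overlap and the relaxation interval of Theorem 2(b) are nearly sharp.

**Theorem 4.** *Let $\kappa\ge4$, let $\delta\ge2$ be an integer, and let $0<\beta<2$ satisfy*
$$|1-\beta|+\beta\kappa\varrho^{\,\delta+3}\ge1. \tag{15}$$
*There is a P-matrix $M$ with $\kappa_{\mathbf 1}(M)=\kappa$ for which Method 2.1, with singleton cores, overlap $\delta$ and $h=1$, fails to converge to $z^*$ for some initial vector and some bounded delays. Condition (15) holds for every $0<\beta<2$ when $\delta\le\delta_0(\kappa)-3$.*

*Proof.* We use two groups of unknowns,
$$v_j^+,\ v_j^-,\ a_{j,0},\dots,a_{j,\delta-1}\qquad(j=1,2),$$
and write $j'=3-j$. Put $g=(1+\varrho^4)^{-1}$. For $0\le\tau\le\varrho^4$, let the rows of $M$ belonging to $v_j^\pm$, $a_{j,0}$ and $a_{j,l}$ $(1\le l<\delta)$ be, respectively, the linear forms
$$g\,(v_j^\pm\pm a_{j,0}-\tau a_{j',\delta-1}),\qquad \frac{a_{j,0}}\kappa-\frac{v_j^+-v_j^-}2,\qquad \frac{a_{j,l}}{\varrho}-a_{j,l-1}. \tag{16}$$
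Then $\|M-D\|_\infty=1$.

*Step 1: the principal inverses.* Let $M_{SS}x_S=f_S$ with $\|f_S\|_\infty\le1$, and extend $x$ by zero. Suppose that $X=\|x\|_\infty>\kappa$. We show that every component has modulus less than $X$, which is a contradiction.

Since $\varrho\ge4/5$, we have $\varrho^2+\varrho^3\ge1$. Therefore
$$(1-\varrho^4)\kappa=\varrho+\varrho^2+\varrho^3+\varrho^4\ge g^{-1}+\varrho,$$
and so
$$\tau X+g^{-1}+\varrho<X. \tag{17}$$

For $l\ge1$ we have $|a_{j,l}|\le\varrho(X+1)<X$. Now fix $j$, and abbreviate $a=a_{j,0}$, $v^\pm=v_j^\pm$ and $c=a_{j',\delta-1}$. For those of $a,v^\pm$ whose indices lie in $S$, denote the right-hand sides by $f_0,f_\pm$. Put $\zeta_\pm=\tau c+f_\pm/g$, so that $|\zeta_\pm|<X$ by (17). There are four cases.

First, if $a$ is not indexed by $S$, then $a=0$ and each $v^\pm$ equals $0$ or $\zeta_\pm$.

Second, if $S$ indexes $a$ but neither $v^+$ nor $v^-$, then $|a|\le\kappa<X$.

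Third, if $S$ indexes $a$ and exactly one of $v^\pm$, then
$$a=\frac{f_0\pm\zeta_\pm/2}{1/\kappa+1/2},\qquad v^\pm=\frac{\zeta_\pm/\kappa\mp f_0}{1/\kappa+1/2}.$$
As $|f_0|<X/\kappa$, we get $|a|<X$ and $|v^\pm|<4X/(\kappa+2)<X$.

Fourth, if $S$ indexes all three, then
$$a=\varrho\Bigl(f_0+\frac{f_+-f_-}{2g}\Bigr),\qquad v^\pm=\tau c+\frac{(1-\varrho/2)f_\pm+(\varrho/2)f_\mp}{g}\mp\varrho f_0. \tag{18}$$
Thus $|a|<3<X$, and $|v^\pm|<X$ by (17).

It follows that $\|x\|_\infty\le\kappa$. Hence every $M_{SS}$ is nonsingular, with $\|M_{SS}^{-1}\|_\infty\le\kappa$.

*Step 2: the P-property.* At $\tau=0$ the matrix is block triangular. Its diagonal blocks are positive scalars and the two blocks belonging to $(v_j^+,v_j^-,a_{j,0})$. After its first two rows are divided by $2g$, each of the latter is a positive diagonal matrix plus a skew-symmetric matrix. So $M$ is a P-matrix at $\tau=0$.

By Step 1, no principal minor vanishes for $0\le\tau\le\varrho^4$. Hence $M$ is a P-matrix on this whole interval. By (6), $\kappa_{\mathbf 1}(M)\le\kappa$, and the single index of $a_{1,0}$ gives equality in (5).

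*Step 3: the iteration.* Put
$$\vartheta=\frac{1-|1-\beta|}{\beta},\qquad \tau=\frac{\vartheta}{\kappa\varrho^{\,\delta-1}} .$$
By (15), $0<\tau\le\varrho^4$. The graph of $M$ is a ring of $2\delta+2$ layers, each consisting of one $a_{j,l}$ or one pair $v_j^\pm$. Since $\delta\ge2$, each $\Omega_i$ contains all indices except those of the layer opposite to $i$.

Near $z^*$, the local error solves the homogeneous equations (16) on $\Omega_i$, with the errors of the delayed iterate prescribed on the opposite layer. From now on the letters $a$ and $v$ denote errors.

For the processor of $a_{j,l}$, formula (18) with $f=0$ gives local error $0$ at $a_{j,0}$, and hence at $a_{j,l}$. So the errors in all $a$-components remain zero if they are zero initially.

For the processor of $v_j^\pm$, the opposite layer is $v_{j'}^\pm$. The local error at $a_{j',0}$ is $\kappa(v_{j'}^+-v_{j'}^-)/2$. It is multiplied by $\varrho^{\,\delta-1}$ along the chain and then, by (18), by $\tau$. The four remaining errors therefore obey (10) with the map
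$$v_j^\pm\ \longmapsto\ (1-\beta)v_j^\pm+\frac{\beta\vartheta}{2}\,(v_{j'}^+-v_{j'}^-).$$
All absolute row sums of this $4\times4$ matrix equal $|1-\beta|+\beta\vartheta=1$. Lemma 4 provides a run with bounded delays that does not tend to zero, and its maximum norm never exceeds the initial one. After scaling, this run stays in the neighbourhood where (14) is valid. It is then the error sequence of a run of Method 2.1.

Finally, $\delta\le\delta_0(\kappa)-3$ means that $\kappa\varrho^{\,\delta+3}\ge1$, which implies (15). $\square$

## 6. An Example

We close with a family of problems of unbounded size whose matrices are neither $H_+$-matrices nor positive definite. Let
$$A=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix},\qquad M=I_N\otimes A+F,$$
where $F$ is block tridiagonal, has zero diagonal blocks, and satisfies $\|F\|_\infty\le1/8$. The principal submatrix $A$ has absolute Jacobi radius $3$, and $x^TAx=-1$ for $x=(1,-1,0)^T$. So $M$ belongs to neither class.

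The principal minors of $A$ are $1$ and $28$, and $\max_S\|A_{SS}^{-1}\|_\infty=4$. By the Neumann series, for $0\le s\le1$ every principal submatrix of $I_N\otimes A+sF$ is nonsingular and has an inverse of norm at most $8$. By continuity in $s$, $M$ is a P-matrix, and (6) gives
$$\kappa_{\mathbf 1}(M)\le8\,(3+1/8)=25 .$$

By Theorem 2(a), the tapered method with $\delta=25$, $h=26$ and $\beta=1$ converges for every $N$, every $q$, all weights and all delays allowed in Section 2. For ordinary overlapping blocks, the guarantee of Theorem 2(b) with the same $\kappa$ begins at $\delta=83$.
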